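# Sharp Uniform Error Bounds for Semi-Convex Metamodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A metamodel replaces an unknown objective by a regression fit that can be passed to a solver. For objectives that are convex in a decision and also depend on an observed state, Hannah, Powell and Dunson proved that a max-affine metamodel is consistent at each fixed state. We determine how accurate a metamodel can be at all states simultaneously. When decisions are sampled at random, we find the minimax error, including its leading constant, for both the objective and the optimal value. When decisions can be chosen but states remain random, we find the optimal rate for the optimization problem up to logarithms, provided that the smoothness in the state is at most two or that there are at least as many decision variables as state variables.

**Key words.** convex regression; exact minimax constant; metamodeling; sequential design; simulation optimization

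**AMS subject classifications.** 62G08, 62C20, 62L05, 90C15, 90C25

## 1. Introduction

Many decisions rest on noisy records of an objective that cannot be evaluated directly. Each record may come with a state, such as recent demand, that the decision maker sees but does not control. We study the problem

$$\theta^*(s)=\min_{x\in\mathcal X}F(x\,|\,s),\qquad x\in\mathbb R^p,\quad s\in\mathbb R^d,$$

where $F$ is convex in $x$ and is known only through observations $y_i=F(x_i|s_i)+\xi_i$, $i=1,\dots,n$.

Hannah, Powell and Dunson [13] called the estimation of $F$ semi-convex regression and proposed the K-CAP estimator. Their main result, Theorems 3.1–3.3 of [13], is consistency at each fixed state. It assumes that $F$ is Lipschitz and twice differentiable in $x$, and that the partition produced by the algorithm has shrinking, well-conditioned and well-populated cells. It gives no rate. They leave open how decisions should be sampled.

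Let $\beta$ be the Hölder smoothness of $F$ in the state, so that $\beta=1$ in [13]. Using new estimators of the same max-affine form, we make two contributions.

1) For randomly sampled decisions and $\beta\le1$, the minimax error over all decisions and states is
$$(C_*+o(1))\,(\log n/n)^{1/(2+p+d/\beta)}.$$
We give $C_*$ for every convex decision set and every positive continuous sampling density, and we do the same for the optimal value. Neither differentiability nor any hypothesis on the output of the algorithm is needed.

2) For chosen decisions and random states, solving the problem to accuracy $\epsilon$ at every state takes
$$\epsilon^{-2-\frac d\beta-\frac{\min(p,d)}2\left(1-\frac1\beta\right)_+}$$
observations, up to logarithms, whenever $\beta\le2$ or $p\ge d$.

Section 2 discusses earlier work. Section 3 presents the methods and theorems, Section 4 evaluates the bounds in examples, and Section 5 lists what remains open. Proofs are in the appendices.

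## 2. Related Literature

Our results draw on work in metamodeling and in shape-constrained regression.

**2.1. Metamodeling.** Li, Chen and Hong [17] and Akhavan, Lounici, Pontil and Tsybakov [3] choose decisions sequentially in convex problems with a state. The latter obtain the minimax cumulative regret for $\beta\le1$, up to logarithms, by running a separate algorithm in each bin of states. Lin, Luo and Hong [18] treat smooth, strongly convex problems in which the states can also be chosen. These papers do not address the error at the worst state when states are uncontrolled and $\beta>1$.

Our sampling method combines two classical ideas. One is convex minimization from inexact values, due to Nemirovsky and Yudin [20]; see also [1]. The other is adaptive approximation of convex functions and bodies [21, 14], in particular the sandwich algorithm analyzed by Rote. Giesen et al. [10] exploit concavity in a parameter in a related way. Our counting argument uses the device of Minty [19] and Dudley [7] of adding a slope to its base point.

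**2.2. Convex Regression.** K-CAP extends the partitioning method of [12]. Without a state, minimax rates in $L_2$ are known [11] and are attained up to logarithms in polynomial time in fixed dimension [16]. In one dimension there are uniform rates [9], optimal confidence bands [8] and gains from adaptive sampling [22]. Convexifying a preliminary fit, as we do below, was proposed in [2].

For Hölder classes with no shape constraint, exact sup-norm constants were found by Korostelev [15], Donoho [6] and Bertin [4, 5]. The order of our first upper bound is the classical one. We use their strategy of deriving a kernel from a hardest pair of functions. The new points are the hardest pair under convexity, which includes the effect of the boundary of $\mathcal X$, and the fact that this pair can occur in only boundedly many places at each state. We know of no earlier exact constant for semi-convex regression.

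## 3. Semi-Convex Regression

Let $p,d\ge1$. Let $\mathcal X\subset\mathbb R^p$ be compact and convex with nonempty interior, and let $\mathcal S=[0,1]^d$. Write $|\cdot|$ for the Euclidean norm. Fix $\zeta,L,\beta>0$ and put $r=\lceil\beta\rceil-1$. The class $\mathcal F$ consists of the functions on $\mathcal X\times[-1,2]^d$ such that

- $F(\cdot|s)$ is convex and $\zeta$-Lipschitz;
- the partial derivatives of $F(x|\cdot)$ of orders $1,\dots,r$ are bounded by $L$, and those of order $r$ are Hölder with exponent $\beta-r$ and constant $L$.

For $\beta\le1$ the second condition reads $|F(x|s)-F(x|s')|\le L|s-s'|^\beta$. The margin around $\mathcal S$ is then no restriction, since $\sup_{s'\in\mathcal S}\{F(x|s')-L|s-s'|^\beta\}$ extends $F$.

Both of our methods produce, for each state, a finite set of anchors $\mathcal A(s)\subset\mathcal X$ with values $\hat F(x,s)$. Let $\mathcal G$ be a finite $b$-net of the ball $\{|\gamma|\le\zeta\}$ that contains $0$. The metamodel is

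$$\bar F_n(x|s)=\max_{\gamma\in\mathcal G}\{\alpha_\gamma(s)+\gamma^Tx\},\qquad \alpha_\gamma(s)=\min_{x'\in\mathcal A(s)}\{\hat F(x',s)-\gamma^Tx'\}.\tag{3.1}$$

It is convex and $\zeta$-Lipschitz in $x$, and it is at most $\hat F$ at each anchor. Its minimum $\theta_n(s)$ over $\mathcal X$ is the smallest anchor value. Taking $\gamma$ within $b$ of a subgradient of $F(\cdot|s)$ shows that

$$\hat F\ge F-e\ \text{ on }\mathcal A(s)\quad\Longrightarrow\quad \bar F_n\ge F-e-b\operatorname{diam}\mathcal X\ \text{ on }\mathcal X.\tag{3.2}$$

**3.1. Kernel Weights.** Let $\beta\le1$ and let $\epsilon$ be a target accuracy. At a point $(x,s)$ put $u_i=x_i-x$. For a tilt $v$ with $|v|\le1$, define

$$w_i=\Big(\epsilon-\tfrac\zeta2(|u_i|-v^Tu_i)-L|s_i-s|^\beta\Big)_+ .\tag{3.3}$$

Choose $v\in\mathcal V$ to minimize $\sum_iw_i^2$. Here $\mathcal V$ is the unit ball if the goal is to estimate $F$, and $\mathcal V=\{0\}$ if the goal is to estimate $\theta^*$. The kernel estimate is

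$$\hat F(x,s)=\frac{\sum_iw_i\{y_i-\frac\zeta2(|u_i|+v^Tu_i)\}}{\sum_iw_i}.\tag{3.4}$$

**3.2. Randomly Sampled Decisions.** Using (3.4) everywhere would expose the fit to the largest noise among about $\epsilon^{-p-d/\beta}$ windows. We use it only where $F(\cdot|s)$ bends sharply in every feasible direction. Elsewhere we average along a direction in which the function is nearly affine.

Fix $\tau\in(0,1)$ and a large constant $B=B(\tau)$. Put $b=\tau\epsilon$, $J=\lceil B^2\rceil$ and $R=45BJ$. Let $E$ be a finite $1/(4(\zeta+1)R)$-net of the unit sphere. Write $D_uG(x)=G(x+u)+G(x-u)-2G(x)$. Empty averages are set to zero.

**Tilted Kernel Metamodel**

1. **Partition.** Take a maximal $b$-separated subset of $\mathcal X$ as anchors, and split $\mathcal X$ into their Voronoi cells. Split $\mathcal S$ into cubes of side $1/\lceil\sqrt d\,b^{-1/\beta}\rceil$. A *bin* is a cell times a cube. A *site* is an anchor paired with the center of a cube.
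2. **Fit a pilot.** For $x\in\mathbb R^p$, let $\tilde F(x,s)$ be the mean response in the bin containing $(\Pi x,s)$, where $\Pi$ is projection onto $\mathcal X$.
3. **Test.** Call a site $(x,s)$ *flat* if, for some $e\in E$, both points $x\pm R\epsilon e$ are within $\epsilon$ of $\mathcal X$ and $D_{R\epsilon e}\tilde F(\cdot,s)(x)\le5B\epsilon$.
4. **Estimate.** At a flat site, take the first such $e$ and set $\hat F(x,s)=(2J+1)^{-1}\sum_{|j|\le J}\tilde F(x+5jbe,s)$. At other sites use (3.4).
5. **Convexify.** Give each state the anchor values of its cube's center, and apply (3.1).

**3.3. Chosen Decisions.** Now let $\beta>0$ be arbitrary. Split $\mathcal S$ into cubes of side $2h$, and put $\delta=h^\beta$. Each cube runs its own procedure, which advances whenever the state falls in that cube.

In a cube with center $c$, write $s=c+hu$ with $u\in U=[-1,1]^d$, and define

$$f(x,u)=F(x|c+hu)-M|u|^2,\qquad W(u)=\min_{x\in\mathcal X}f(x,u).$$

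Here $M=0$ if $\beta\le2$ and $M=dLh^2$ otherwise. A *query* at $x$ plays $x$ on the next $n_0=\lceil\delta^{-2}\log n\rceil$ visits to the cube. It returns the least squares fit $P_x$ of $y-M|u|^2$ by a polynomial in $u$ of degree at most $r$. Let $\eta=C_1\delta$ for a large constant $C_1$.

**Sandwich Sampling**

1. **Solve at a state.** To solve at $u_j\in U$, minimize $f(\cdot,u_j)$ by the method of Lemma C.1, using the values $P_x(u_j)$. Record the resulting decision $z_j$ and the tangent plane $\ell_j$ of $P_{z_j}$ at $u_j$.
2. **Initialize.** Solve at the $2^d$ vertices of $U$.
3. **Bracket.** Let $\overline W=\min_j\ell_j$. Let $\underline W$ be the least concave function on $U$ with $\underline W(u_j)\ge\ell_j(u_j)$ for all $j$.
4. **Refine.** If $\max_U(\overline W-\underline W)>626\eta$, solve at a maximizer and return to step 3.
5. **Convexify.** Apply (3.1) with $b=\delta$, anchors $z_j$ and values $\ell_j(u)+M|u|^2$.

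A cube that has finished plays any fixed decision. A cube that has not finished by time $n$ reports $\bar F_n=0$.

**3.4. Asymptotic Properties.** We use the following conditions.

- **B1.** $F\in\mathcal F$.
- **B2.** Given the past and $(x_i,s_i)$, the law of $\xi_i$ depends only on $(x_i,s_i)$. It has mean zero and variance at most $\sigma^2$, and $\mathbb Ee^{a_0|\xi_i|}\le A_0$. Here $\sigma,a_0,A_0$ are positive constants.
- **B3.** The triples $(x_i,s_i,y_i)$ are i.i.d., and $(x_i,s_i)$ has a positive continuous density $g$ on $\mathcal X\times\mathcal S$.
- **B4.** Each $s_i$ is drawn independently of the past from a fixed density that is bounded above and away from zero on $\mathcal S$. The decision $x_i$ may depend on $s_i$ and the past.

Condition B2 is the tail condition of [13], with the variance made explicit. Conditions B3 and B4 are alternatives. Under B3 the decision may be correlated with the state. The methods are tuned using the constants in these conditions, and they use $g$ only through its minimum and the number $\Lambda$ defined below.

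With $T_n(s)$ the set of minimizers of $\bar F_n(\cdot|s)$, the losses are

$$\Delta_n=\sup_{\mathcal X\times\mathcal S}|\bar F_n-F|,\qquad \Delta_n^0=\sup_{\mathcal S}|\theta_n-\theta^*|,\qquad \mathrm{Reg}_n=\sup_{s\in\mathcal S}\sup_{x\in T_n(s)}\{F(x|s)-\theta^*(s)\}.$$

Let $\mathcal K_x$ be the tangent cone of $\mathcal X$ at $x$. Let $k(s)$ be the number of coordinates of $s$ that equal $0$ or $1$, and let $\kappa_d$ be the volume of the unit ball of $\mathbb R^d$. Put $a=2+p+d/\beta$ and

$$V(x)=\inf_{v\in\mathcal V}\operatorname{vol}\{u\in\mathcal K_x:|u|-v^Tu\le2\},\qquad \Lambda=\sup_{\mathcal X\times\mathcal S}\frac{2^{k(s)}(d-k(s))}{g(x,s)V(x)},$$

$$\psi_n(\mathcal V)=\left(\frac{\Gamma(a)\,\zeta^pL^{d/\beta}\Lambda}{\beta\,p!\,\Gamma(1+d/\beta)\,\kappa_d}\cdot\frac{\sigma^2\log n}{n}\right)^{1/a}.\tag{3.5}$$

The function $V$ is bounded above and away from zero, so $0<\Lambda<\infty$.

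**Theorem 3.1.** *Let $\beta\le1$ and assume B1–B3. Let $\mathcal V$ be the unit ball and $\psi_n=\psi_n(\mathcal V)$.*

*(a) Run the tilted kernel metamodel with $\epsilon=(1+\tau)\psi_n$, where $\tau=\tau_n\to0$ slowly enough. For every $t>0$,*
$$\sup_{F\in\mathcal F}\mathbb P\{\Delta_n>(1+t)\psi_n\}\to0.$$

*(b) If the noise is $N(0,\sigma^2)$, then for every sequence of estimators, convex or not, and every $t>0$,*
$$\sup_{F\in\mathcal F}\mathbb P\{\Delta_n\ge(1-t)\psi_n\}\to1.$$

*With $\mathcal V=\{0\}$, both statements hold for $\Delta_n^0$ in place of $\Delta_n$, and (b) covers all estimators of $\theta^*$. Both lower bounds persist if $\mathcal F$ is restricted to functions that are infinitely differentiable in $x$.*

Convexity enters (3.5) in two ways. At an interior decision it doubles the radius of the kernel relative to the unconstrained case, so that $V(x)=2^p\kappa_p$. It also reduces the number of critical windows from $\epsilon^{-p-d/\beta}$ to $\epsilon^{-d/\beta}$. Bounds for decisions and slopes follow from the uniform bound.

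**Corollary 3.2.** *We have $\mathrm{Reg}_n\le2\Delta_n$. Suppose also that $\nabla_xF(\cdot|s)$ has modulus of continuity $\omega$. Let $A_k$ be the Voronoi cells of a maximal $\rho$-separated subset of $\mathcal X$, with $\rho\le1$. Let $\lambda_k$ be a best uniform affine approximation to $\bar F_n(\cdot|s)$ on $A_k$. Then*
$$\max_k\sup_{x\in A_k}\big\{|\lambda_k(x)-F(x|s)|+\rho\,|\nabla\lambda_k-\nabla_xF(x|s)|\big\}\le C\{\Delta_n+\rho\,\omega(\rho)\}.$$

Taking $\rho=\psi_n^{1/2}$ gives, for these hyperplanes, both limits in Theorem 3.1 of [13].

When decisions are chosen, the exponent itself changes. Define

$$a_m=2+\frac d\beta+\frac m2\Big(1-\frac1\beta\Big)_+ .$$

**Theorem 3.3.** *Assume B1, B2 and B4. There are $c,C>0$ such that the following hold for large $n$.*

*(a) Let $m=\min(p,d)$ if $\beta\le2$, and $m=d$ if $\beta>2$. For a suitable $h$, sandwich sampling satisfies*
$$\sup_{F\in\mathcal F}\mathbb P\big\{\Delta_n^0+\mathrm{Reg}_n>C(\log^2n/n)^{1/a_m}\big\}\le C/n.$$

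*(b) Let $m=\min(p,d)$ and let the noise be $N(0,\sigma^2)$. For every sampling rule and every estimator of $\theta^*$,*
$$\sup_{F\in\mathcal F}\mathbb P\{\Delta_n^0\ge cn^{-1/a_m}\}\ge1/4.$$
*The same bound holds for $\sup_s\{F(\hat x_n(s)|s)-\theta^*(s)\}$, for every decision rule $\hat x_n$.*

For $\beta\le1$ this is the exponent that binning, as in [3], would suggest. The last term of $a_m$ appears when $\beta>1$. As the state crosses one cube, the optimal decision can then pass through $(h/\delta)^{m/2}$ regions, each of which needs its own observations. The sampler cannot direct extra visits to that cube.

## 4. Applications

We evaluate the bounds in the dimensions of two examples from [13].

**4.1. Lending.** Here $p=1$ and $d=3$. Take $\beta=1$ and uniform sampling on $[0,1]^4$. The supremum defining $\Lambda$ is attained at an endpoint of $\mathcal X$. It equals $4$ for the objective and $2$ for the optimal value. The two minimax errors are therefore asymptotic to

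$$\Big(\frac{60\,\zeta L^3\sigma^2\log n}{\pi n}\Big)^{1/6}\qquad\text{and}\qquad\Big(\frac{30\,\zeta L^3\sigma^2\log n}{\pi n}\Big)^{1/6}.$$

**4.2. Inventory Management.** Take $p$ warehouses and one state variable, and ignore logarithms. For $\beta=1$, random orders give error $n^{-1/(p+3)}$ in the optimal value, while chosen orders give $n^{-1/3}$. For $\beta=2$, chosen orders give $n^{-4/11}$ for every $p$. As $\beta\to\infty$ the optimal exponent tends to $2/5$, which is short of the parametric value $1/2$.

## 5. Conclusions and Future Directions

We have replaced consistency at a fixed state by the exact asymptotic minimax error over all states, and we have measured the gain from choosing decisions. The results concern new estimators and say nothing further about K-CAP itself.

The bounds of Theorem 3.3 differ by a power of $\log n$, and their exponents do not match when both $\beta>2$ and $p<d$. We have not found the exact constant for $\mathrm{Reg}_n$ or for $\beta>1$. Adaptation to unknown $\zeta$, $L$ and $\beta$ is also open.

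## Appendix A. Proof of Theorem 3.1

We treat both choices of $\mathcal V$ together. For a convex cone $\mathcal K$ and $|v|\le1$, homogeneity and the Dirichlet integral give

$$\frac1{\zeta^pL^{d/\beta}}\int_{\mathcal K}\int_{\mathbb R^d}\Big(1-\frac{|u|-v^Tu}2-|t|^\beta\Big)_+^2dt\,du=I\operatorname{vol}\{u\in\mathcal K:|u|-v^Tu\le2\},\tag{A.1}$$

where $I=2\,p!\,\Gamma(1+d/\beta)\kappa_d/(\Gamma(a+1)\zeta^pL^{d/\beta})$. Both sides may be infinite. Definition (3.5) is equivalent to

$$\frac{n\psi_n^aI}{2\sigma^2\Lambda}=\frac{\log n}{a\beta}.\tag{A.2}$$

**Lemma A.1.** *Let $\Phi$ be convex and $Z$-Lipschitz on $\mathbb R^p$. Call $x$ sharp if $D_{R\epsilon e}\Phi(x)>\epsilon/2$ for every unit vector $e$. The sharp points can be covered by $N$ balls of radius $N\epsilon$, where $N$ depends only on $p$, $Z$ and $R$.*

*Proof.* For sharp $x$, let $G_x$ be the convex hull of all subgradients at points within $R\epsilon$ of $x$. If $\gamma_\pm\in\partial\Phi(x\pm R\epsilon e)$, then
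$$R\epsilon(\gamma_+-\gamma_-)^Te\ge D_{R\epsilon e}\Phi(x)>\epsilon/2.$$
So $G_x$ has width at least $1/(2R)$ in every direction. By John's theorem it contains a ball of radius $\rho=1/(4pR)$, with center $\gamma_x$ say.

Every $\gamma\in G_x$ satisfies $\Phi(y)\ge\Phi(x)+\gamma^T(y-x)-2ZR\epsilon$ for all $y$. Hence
$$\Phi(y)\ge\Phi(x)+\gamma_x^T(y-x)+\rho|y-x|-2ZR\epsilon.$$
Adding this inequality for two sharp points $x,y$ gives
$$(2\rho-|\gamma_x-\gamma_y|)\,|x-y|\le4ZR\epsilon.$$
Split the ball of radius $Z$ into boundedly many sets of diameter at most $\rho$. Sharp points whose centers $\gamma_x$ lie in the same set are within $4ZR\epsilon/\rho$ of each other. ∎

*Proof of part (a).* Fix $\tau$. We show that the loss is at most $(1+C\tau)\epsilon$ with probability tending to one, uniformly in $F$, where $C$ does not depend on $\tau$. A diagonal choice of $\tau_n$ then gives the claim. Constants implicit in $O(\cdot)$ may depend on $\tau$. Extend $F$ to $x\in\mathbb R^p$ by $\min_{x'\in\mathcal X}\{F(x'|s)+\zeta|x-x'|\}$. This preserves convexity and both continuity bounds.

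*Step 1: the pilot.* Each cell has diameter at most $2b$. It contains all points of $\mathcal X$ at distance less than $b/2$ from its anchor, so by convexity it contains a ball of radius $cb$. There are $o(n)$ bins, each of probability at least $c_\tau\epsilon^{a-2}$. By Chernoff's bound, with probability tending to one, each holds at least $c'_\tau\epsilon^{-2}\log n$ observations.

Condition on such a design. For large $B=B(\tau)$, Bernstein's inequality shows that the average of the noise means of $q$ given distinct bins exceeds $B\epsilon/(2\sqrt q)$ in absolute value with probability at most $2n^{-2}$. This choice of $B$ does not depend on $q$.

Apply the bound to every single bin. Apply it also to every set of $2J+1$ bins over one cube whose cells are within $(5J+1)b$ of a common anchor. There are $O(n)$ such sets, so all the bounds hold with probability tending to one. We work on this event and also require $B\ge\max\{1,2(3\zeta+L)\}$. Then

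$$|\tilde F(x,s)-F(x|s)|\le B\epsilon\quad\text{whenever }\operatorname{dist}(x,\mathcal X)\le\epsilon.\tag{A.3}$$

*Step 2: flat sites.* At a flat site, (A.3) gives $D_{R\epsilon e}F(\cdot|s)(x)\le9B\epsilon$. The functions $t\mapsto D_{te}F(\cdot|s)(x)$ and $t\mapsto\operatorname{dist}(x+te,\mathcal X)$ are convex and vanish at zero. Also $5Jb/(R\epsilon)=\tau/(9B)$. So for $|j|\le J$,
$$0\le D_{5jbe}F(\cdot|s)(x)\le b,\qquad \operatorname{dist}(x+5jbe,\mathcal X)\le b.$$
The projections of the points $x+5jbe$ are at least $3b$ apart and lie in distinct cells. The estimate therefore has bias at most $(1+3\zeta+L)b$ and noise at most $B\epsilon/(2\sqrt{2J+1})\le\epsilon$. Its error is at most $(1+C\tau)\epsilon$.

*Step 3: few sites are not flat.* For a cube center $s$, put $\Phi=F(\cdot|s)+\operatorname{dist}(\cdot,\mathcal X)$. Suppose that $D_{R\epsilon e}\Phi(x)\le\epsilon$ at an anchor $x$ for some $e\in E$. Both summands of $\Phi$ have nonnegative second differences, so each of these is at most $\epsilon$. By (A.3) the site is flat.

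The map $e\mapsto D_{R\epsilon e}\Phi(x)$ is $2(\zeta+1)R\epsilon$-Lipschitz. By the choice of $E$, every site that is not flat is therefore sharp. The set of sharp sites is not random. Since anchors are $b$-separated, Lemma A.1 shows that there are $O(1)$ sharp sites over each cube.

Put $h=(\epsilon/L)^{1/\beta}$. Say that a site has class $k$ if exactly $k$ of its state coordinates are within $h$ of $\{0,1\}$. The number of sharp sites of class $k$ is

$$O(\epsilon^{-(d-k)/\beta})=O(n^{(d-k)/(a\beta)}).\tag{A.4}$$

*Step 4: bias of the kernel.* At a site $(x,s)$ put
$$\rho_i=\tfrac\zeta2(|u_i|-v^Tu_i)+L|s_i-s|^\beta,\qquad \mu_i=F(x_i|s_i)-\tfrac\zeta2(|u_i|+v^Tu_i).$$
The continuity bounds give $\mu_i\le F(x|s)+\rho_i$. If $\zeta v'$ is a subgradient of $F(\cdot|s)$ at $x$, with $|v'|\le1$, then
$$\mu_i\ge F(x|s)-\rho_i+\zeta(v'-v)^Tu_i.$$

The gradient of $\sum w_i^2$ in $v$ is $\zeta\sum w_iu_i$. When $\mathcal V$ is the unit ball, optimality of $v$ gives $\sum w_i(v'-v)^Tu_i\ge0$. Moreover $\sum w_i\rho_i=\epsilon\sum w_i-\sum w_i^2$. Thus $|\hat F(x,s)-F(x|s)|\le\epsilon$ provided that the weights are not all zero and

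$$\Big|\sum_iw_i\xi_i\Big|\le\sum_iw_i^2.\tag{A.5}$$

When $\mathcal V=\{0\}$, use $\mu_i\ge\theta^*(s)-\rho_i$ instead. Then (A.5) gives $\theta^*(s)-\epsilon\le\hat F(x,s)\le F(x|s)+\epsilon$.

*Step 5: size of the weights.* We claim that, uniformly over sites of class $k$ and nonrandom $v\in\mathcal V$,

$$\mathbb Ew_1^2\ge(1-o(1))\,\epsilon^aI\max\{(d-k)/\Lambda,\ c\}\tag{A.6}$$

for some $c>0$. By compactness it suffices to consider sites $(x^n,s^n)\to(x,s)$ and tilts $v^n\to v$, with the same $k$ coordinates near the same endpoints for all $n$.

Let $u$ be interior to $\mathcal K_x$. Then $x+t_0u$ is interior to $\mathcal X$ for some $t_0>0$. For large $n$ we have $x^n+t_0u\in\mathcal X$, and so $x^n+\epsilon u/\zeta\in\mathcal X$. Likewise $s^n+ht\in\mathcal S$ for every $t$ in the unit ball that has the inward sign in those $k$ coordinates. A change of variables, Fatou's lemma and (A.1) give
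$$\liminf\epsilon^{-a}\,\mathbb Ew_1^2\ge2^{-k}I\,g(x,s)V(x).$$
The right side is bounded away from zero. Since $s$ is a limit of states $s'$ with $k(s')=k$, continuity of $g$ shows that it is also at least $I(d-k)/\Lambda$. This proves (A.6).

We have $0\le w_i^2\le\epsilon^2$. By Chernoff's bound, $\sum w_i^2<(1-\sqrt\epsilon)\,n\mathbb Ew_1^2$ has probability at most $\exp(-c\epsilon^{-1}\log n)$. The sum is $O(n)$-Lipschitz in $v$, so we may take a union bound over all sites and an $n^{-2}$-net of $\mathcal V$. With (A.2), it follows that with probability tending to one, at all sites and for all tilts,

$$\frac{\sum w_i^2}{2\sigma^2}\ge(1-o(1))(1+\tau)^a\,\frac{\max\{d-k,\ c\Lambda\}}{a\beta}\log n.\tag{A.7}$$

*Step 6: conclusion.* Condition B2 gives $\log\mathbb Ee^{t\xi_i}\le\sigma^2t^2/2+C|t|^3$ for small $|t|$. The weights depend only on the design and are at most $\epsilon$. Taking $t=\pm w_i/\sigma^2$ shows that, given the design, (A.5) fails with probability at most
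$$2\exp\Big\{-(1-C\epsilon)\sum_i w_i^2/(2\sigma^2)\Big\}.$$
By (A.4) and (A.7), the sum of these probabilities over the sharp sites tends to zero.

If $\mathcal V$ is the unit ball, all site values are then within $(1+C\tau)\epsilon$ of $F$. Every point of $\mathcal X$ is within $b$ of an anchor, and moving a state to its cube's center changes $F$ by at most $Lb$. The properties of (3.1), including (3.2), give $\Delta_n\le(1+C\tau)\epsilon$.

If $\mathcal V=\{0\}$, every site value lies between $\theta^*(s)-(1+C\tau)\epsilon$ and $F(x|s)+(1+C\tau)\epsilon$. Minimizing over the anchors gives the same bound for $\Delta_n^0$. ∎

*Proof of part (b).* Fix $\tau\in(0,1)$, and put $\epsilon=(1-\tau)\psi_n$ and $h=(\epsilon/L)^{1/\beta}$. Choose $(x_0,s_0)$ with $k=k(s_0)<d$, and $v\in\mathcal V$, such that
$$2^{-k}g(x_0,s_0)\operatorname{vol}\{u\in\mathcal K_{x_0}:|u|-v^Tu\le2\}<(1+\tau)(d-k)/\Lambda.$$
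The set in braces is convex, with nonempty interior and finite volume, so it is bounded. The inequality persists when $g(x_0,s_0)$ is replaced by the supremum of $g$ over a small neighborhood of $(x_0,s_0)$.

Within this neighborhood, choose states $c_1,\dots,c_N$ in a fixed compact part of the relatively open face of $\mathcal S$ that contains $s_0$. Take them $(2+2^{1/\beta})h$-separated, with
$$N\asymp h^{-(d-k)}=n^{(d-k)/(a\beta)-o(1)}.$$
Put $t_j(s)=(\epsilon-L|s-c_j|^\beta)_+$ and $u=x-x_0$. For $\omega\in\{-1,1\}^N$ define
$$F_\omega(x|s)=\max\Big\{\zeta|u|-\sum_jt_j(s),\ \ \zeta v^Tu+\sum_j\omega_jt_j(s)\Big\}.$$

Each $t_j$ is Hölder with constant $L$. States $s,s'$ in different supports satisfy $L|s-s'|^\beta\ge2\epsilon$, so every signed sum of the $t_j$ has the same Hölder constant. Hence $F_\omega\in\mathcal F$. Also $F_\omega(x_0|c_j)=\omega_j\epsilon$, and if $v=0$ this is the optimal value at $c_j$. An estimator with loss less than $\epsilon$ therefore recovers all of $\omega$.

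Changing $\omega_j$ from $-1$ to $1$ adds $2w_{ij}$ to the mean of $y_i$, where $w_{ij}$ is the weight (3.3) centered at $(x_0,c_j)$. Since $\mathcal X-x_0\subset\mathcal K_{x_0}$, (A.1) gives $\mathbb Ew_{1j}^2\le(1+\tau)\epsilon^aI(d-k)/\Lambda$ for large $n$. By Chernoff's bound and (A.2), with probability tending to one, for all $j$,
$$\frac{\sum_iw_{ij}^2}{2\sigma^2}\le(1+\tau)^2(1-\tau)^a\frac{d-k}{a\beta}\log n\le(1-\tau)\frac{d-k}{a\beta}\log n.$$

Give $\omega$ the uniform prior and condition on such a design. Different signs affect disjoint sets of observations. The best probability of recovering all signs is thus $\prod_j(1-\pi_j)$, where
$$\pi_j=\mathbb P\Big\{N(0,1)>\sigma^{-1}\big(\textstyle\sum_iw_{ij}^2\big)^{1/2}\Big\}\ge n^{-(1-\tau)(d-k)/(a\beta)-o(1)}.$$
Since $\sum_j\pi_j\to\infty$, the product tends to zero.

Finally, convolve each $F_\omega$ in $x$ with a smooth probability density supported in the ball of radius $1/n$. The result is in $\mathcal F$, is smooth in $x$, and is within $\zeta/n=o(\psi_n)$ of $F_\omega$. The Kullback–Leibler divergence between the two data laws is $O(1/n)$, so the bound carries over. ∎

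## Appendix B. Proof of Corollary 3.2

For $x\in T_n(s)$ we have $F(x|s)\le\theta_n(s)+\Delta_n\le\theta^*(s)+2\Delta_n$.

Let $\lambda$ be the tangent plane of $F(\cdot|s)$ at the center of $A_k$. On $A_k$ it is within $\rho\omega(\rho)$ of $F$, and so within $\Delta_n+\rho\omega(\rho)$ of $\bar F_n$. Hence $|\lambda_k-\lambda|\le2\{\Delta_n+\rho\omega(\rho)\}$ on $A_k$. The cell contains a ball of radius $c\rho$, so $\rho|\nabla\lambda_k-\nabla\lambda|\le C\{\Delta_n+\rho\omega(\rho)\}$. Finally, $|\nabla\lambda-\nabla_xF|\le\omega(\rho)$ on $A_k$. ∎

## Appendix C. Proof of Theorem 3.3

Constants here may depend on $\mathcal X$, $d$ and the constants in B1, B2 and B4. The first lemma is a simple version of the method of [20].

**Lemma C.1.** *Let $\phi$ be convex and $\zeta$-Lipschitz on $\mathcal X$, and suppose it can be evaluated with error at most $\delta'\le1/2$. Then $C\log(1/\delta')$ evaluations suffice to find an evaluated point at which $\phi\le\min\phi+C\delta'$.*

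*Proof.* Maintain a convex body $K$, initially $\mathcal X$. By John's theorem, choose affine coordinates in which $K$ contains the unit ball and lies in the concentric ball of radius $p$. Put $\nu=1/(16(p+1)^2)$. Evaluate $\phi$ on a fixed finite subset of the sphere of radius $1/4$ whose convex hull contains the ball of radius $\sqrt{1-\nu}/4$. Let $z$ have the largest reported value. Then $\phi\le\phi(z)+2\delta'$ on the hull.

If $x\in K$ and $z^Tx>1/8$, then $y=z+\nu(z-x)$ satisfies
$$|y|^2\le\tfrac1{16}-\tfrac\nu8+\nu^2(p+1)^2=\tfrac{1-\nu}{16},$$
so $y$ is in the hull. Convexity gives $(1+\nu)\phi(z)\le\phi(y)+\nu\phi(x)$. Thus $\phi(z)\le\phi(x)+2\delta'/\nu$.

Remove all such $x$ from $K$. This removes a fixed cap of the unit ball, and hence a fixed fraction of the volume. After $C\log(1/\delta')$ rounds, some point of $x^*+\delta'(\mathcal X-x^*)$ has been removed, where $x^*$ minimizes $\phi$. Some evaluated point is therefore $C\delta'$-optimal. Return the point with the smallest reported value. ∎

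**Lemma C.2.** *Let $e,H>0$ and $v_k,\gamma_k\in\mathbb R^q$ for $k\le N$. Suppose that $(\gamma_i-\gamma_k)^T(v_i-v_k)\ge e$ for $i\ne k$, and that $|\gamma_k^T(v_i-v_j)|\le H$ for all $i,j,k$. Then $N\le C_q(1+H/e)^{q/2}$.*

*Proof.* Among the vectors $v_i-v_1$, choose a basis of their span with maximal volume. By Cramer's rule, the coordinate vector $v_i'$ of $v_i-v_1$ has entries in $[-1,1]$. Let $\gamma_i'$ list the inner products of $\gamma_i$ with the basis vectors. The points $v_i'+\gamma_i'/H$ lie in a cube of side $4$ and dimension at most $q$. Since $|y+y'|^2\ge4y^Ty'$, they are $2\sqrt{e/H}$-separated. A volume comparison gives the bound. ∎

*Proof of part (a).* Choose the smallest $h$ for which $1/(2h)$ is an integer and $\delta\ge C_2(\log^2n/n)^{1/a_m}$, where $C_2$ is large.

*Step 1: accuracy of queries.* Imagine that sampling continues indefinitely. Given the past at the start of a query, its $n_0$ observations are i.i.d., and $u$ has a density bounded below on $U$. By Hoeffding's and Bernstein's inequalities, two things hold with probability $1-O(n^{-3})$. The empirical Gram matrix of the monomials has smallest eigenvalue at least $c$. The empirical mean of each monomial times the noise is at most $C\delta$ in absolute value.

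The Taylor polynomial of $f(x,\cdot)$ of degree $r$ at $0$ is within $C\delta$ of $f(x,\cdot)$ on $3U$. So the coefficients of $P_x$ are within $C\delta$ of the Taylor coefficients. It follows that $|P_x-f(x,\cdot)|\le C\delta$ on $3U$, and for $\beta>1$ the same holds for gradients. With probability $1-O(1/n)$ this is true of the first $n$ queries in every cube. We work on that event. The count below shows that fewer than $n$ queries are made.

If $\beta>2$, then $f(x,\cdot)$ is concave on $3U$. If $\beta\le2$, it is within $C\delta$ of an affine function, and $\ell_j=P_{z_j}$. In both cases $W$ is within $C\delta$ of a concave function. With Lemma C.1 and a large $C_1$, we obtain

$$f(z_j,\cdot)\le\ell_j+\eta\ \text{ on }3U,\qquad \ell_j(u_j)\le W(u_j)+\eta,\qquad \underline W\le W+2\eta\ \text{ on }U.\tag{C.1}$$

If $\beta\le2$ we may also assume

$$|f(x,u)+f(x,2u'-u)-2f(x,u')|\le\eta\qquad(x\in\mathcal X,\ u,u'\in U).\tag{C.2}$$

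*Step 2: accuracy at termination.* When a cube stops, $\overline W\le W+628\eta$. So $\theta_n\le\theta^*+628\eta$ on that cube. By (C.1) and (3.2), $\bar F_n\ge F-C\delta$. These two bounds give $\Delta_n^0+\mathrm{Reg}_n\le C\delta$ if all cubes stop.

If $\beta\le1$, each $\ell_j$ is constant. Then $\overline W\le\underline W$, and the procedure stops after initialization. In Steps 3–5 we assume $\beta>1$, so that $\delta\le h$ and $|\nabla\ell_j|\le Ch$.

*Step 3: refinements are separated.* Consider the refinement that selects $u_k$. Let $\overline W$ and $\underline W$ be the brackets just before it, and let $G_k>626\eta$ be their gap at $u_k$. Choose an affine $\phi\ge\underline W$ with equality at $u_k$. Then $u_k$ maximizes $\overline W-\phi$ on $U$.

By the minimax theorem, some convex combination $\bar\ell=\sum_{j<k}\mu_j\ell_j$ has $\max_U(\bar\ell-\phi)=G_k$. Since $\bar\ell\ge\overline W$, this maximum is attained at $u_k$, and $\bar\ell(u_k)=\overline W(u_k)$. The affine function $\bar\ell-\phi$ is therefore constant on the smallest face of $U$ that contains $u_k$. For every earlier $u_i$ in that face,

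$$\bar\ell(u_i)=\phi(u_i)+G_k\ge\ell_i(u_i)+G_k\ge W(u_i)+625\eta.\tag{C.3}$$

We distinguish two types of refinement.

- If $\overline W(u_k)>W(u_k)+25\eta$, put $\lambda_k=\ell_k$, $\bar z_k=z_k$ and $e=\eta$.
- Otherwise put $\lambda_k=\bar\ell$, $\bar z_k=\sum_j\mu_jz_j$ and $e=25\eta$.

Group the refinements by type and by the smallest face containing $u_k$. There are at most $2\cdot3^d$ groups. By (C.1) and convexity in the decision,

$$f(\bar z_k,\cdot)\le\lambda_k+e\ \text{ on }3U,\qquad \lambda_k(u_k)\le W(u_k)+e.\tag{C.4}$$

For distinct $i,k$ in one group,

$$\lambda_i(u_k)\ge W(u_k)+25e\quad\text{or}\quad\lambda_k(u_i)\ge W(u_i)+25e.\tag{C.5}$$

For the first type this follows from its definition, and for the second from (C.3).

*Step 4: counting in the state.* Since $\lambda_k\ge W-e$, (C.4) and (C.5) give
$$(\nabla\lambda_k-\nabla\lambda_i)^T(u_i-u_k)=\lambda_k(u_i)+\lambda_i(u_k)-\lambda_k(u_k)-\lambda_i(u_i)\ge22e.$$
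Apply Lemma C.2 to the pairs $(u_k,-\nabla\lambda_k)$ with $H=Ch$. Each group has at most $C(h/\delta)^{d/2}$ members.

*Step 5: counting in the decision, for $1<\beta\le2$.* For $u\in U$, (C.2) and (C.4) give
$$f(\bar z_k,u)\ge2W(u_k)-\lambda_k(2u_k-u)-2e\ge\lambda_k(u)-4e.$$
Also $f(\bar z_k,u_k)\le W(u_k)+2e$. Put $H_{ik}(u)=f(\bar z_i,u)-f(\bar z_k,u)$. By (C.5), one of $H_{ik}(u_k)$ and $H_{ki}(u_i)$ is at least $19e$, and the other is at least $-2e$. So

$$H_{ik}(u_k)+H_{ki}(u_i)\ge17e.\tag{C.6}$$

By (C.2), $\bar z_k$ minimizes $f(\cdot,-u_k)+f(\cdot,3u_k)$ to within $6e$. Hence the convex function $f(\cdot,-u_k)-f(\bar z_k,-u_k)+6e$ lies above the concave function $f(\bar z_k,3u_k)-f(\cdot,3u_k)$ on $\mathcal X$. An affine function separates them, and its value at $\bar z_k$ is in $[0,6e]$. Its slope $\gamma_k$ therefore satisfies

$$-H_{ik}(3u_k)-6e\le\gamma_k^T(\bar z_i-\bar z_k)\le H_{ik}(-u_k)+6e.\tag{C.7}$$

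By (C.2) with $u'=0$, the right side is at most $2H_{ik}(0)-H_{ik}(u_k)+8e$. Add this bound to the one with $i$ and $k$ exchanged. The terms at $0$ cancel, and (C.6) gives
$$(\gamma_i-\gamma_k)^T(\bar z_i-\bar z_k)\ge17e-16e=e.$$

The functions $f(x,\cdot)$ and $W$ are $Ch$-Lipschitz. So all values $f(\bar z_k,u)$ with $u\in3U$ are within $Ch$ of $W(0)$. By (C.7), $|\gamma_k^T(\bar z_i-\bar z_j)|\le Ch$ for all $i,j,k$ in the group. Lemma C.2 now bounds the size of the group by $C(h/\delta)^{p/2}$.

*Step 6: the budget.* In all cases a cube solves at no more than $C(1+h/\delta)^{m/2}$ states. By Lemma C.1 it needs at most
$$C(1+h/\delta)^{m/2}\delta^{-2}\log^2n\le C'h^d\delta^{-a_m}\log^2n$$
visits. By Chernoff's bound, every cube receives at least $cnh^d$ visits with probability $1-O(1/n)$. For large $C_2$, all cubes stop in time. ∎

*Proof of part (b).* Translate $\mathcal X$ so that it contains a ball of radius $r_0\le1$ about the origin. Let $s_0$ be the center of $\mathcal S$. Put $\delta=c_0n^{-1/a_m}$ and $h=\delta^{1/\beta}$, with $c_0$ small. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, compactly supported and equal to one on the unit ball. For any sampling rule, the chain rule gives
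$$\mathrm{KL}(\mathbb P_F,\mathbb P_{F'})=\frac1{2\sigma^2}\,\mathbb E_F\sum_i\{F(x_i|s_i)-F'(x_i|s_i)\}^2.$$

We will find $F,F'\in\mathcal F$ with divergence at most $Cn\delta^{a_m}$, together with a state at which

- their optimal values differ by at least $c\delta$, and
- the two optimality gaps of every decision sum to at least $c\delta$.

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. The events that the loss is below $c\delta/2$ for $F$ and for $F'$ are disjoint. One of them therefore fails with probability at least $1/4$ under its own law, which proves both claims.

Suppose that $\beta\le1$. Let $x^{(1)}$ be the first coordinate of $x$, and take the two functions
$$\pm\kappa\delta\,\chi\big((s-s_0)/h\big)\,\big(x^{(1)}+2\operatorname{diam}\mathcal X\big).$$
They belong to $\mathcal F$ for a small constant $\kappa$. Their divergence is at most $Cn\delta^2h^d$, and both separation properties hold at $s_0$.

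Suppose now that $\beta>1$. Let $z$ and $t$ be the first $m$ coordinates of $x$ and of $s-s_0$. Put $\rho=(\delta/h)^{1/2}$, and choose $N\ge c\rho^{-m}$ points $z_j$ that are $3\rho$-separated in the ball of radius $r_0/2$ in $\mathbb R^m$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(w)=1+w_1$ for $|w|\le1/2$. Choose $0<\nu\le1/2$ with $\nu\sup\|\nabla^2\varphi\|\le1/2$. Define
$$F_0=\kappa\Big(\frac h2|z|^2-z^Tt\Big),\qquad F_j=F_0+\kappa\nu\delta\,\chi\Big(\frac{s-s_0}h\Big)\varphi\Big(\frac{z-z_j}\rho\Big).$$

The Hessians in $z$ are at least $\kappa h/2$ times the identity. The perturbations have gradients of size $O(\kappa\delta/\rho)=O(\kappa)$ in $x$. Their Hölder norms in $s$ are $O(\kappa)$, because $\delta=h^\beta$. So all these functions are in $\mathcal F$ for a small constant $\kappa$.

The perturbations have disjoint supports, and they vanish unless $|s-s_0|\le Ch$. Hence $\sum_j\mathrm{KL}(\mathbb P_{F_0},\mathbb P_{F_j})\le Cn\delta^2h^d$. For some $j$ the divergence is at most $Cn\delta^2h^d\rho^m=Cn\delta^{a_m}$.

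At the state $s_0+h(z_j,0)$, put $w=(z-z_j)/\rho$. Up to a common additive constant,
$$F_0=\kappa\delta\,|w|^2/2,\qquad F_j=\kappa\delta\,\{|w|^2/2+\nu\varphi(w)\}.$$
These are minimized at $w=0$ and at $w=-\nu e_1$, where $e_1$ is the first coordinate vector. Both points are feasible for large $n$. The minimum values differ by $\kappa\delta(\nu-\nu^2/2)$. By strong convexity in $w$, the two optimality gaps sum to at least
$$\frac{\kappa\delta}4\big(|w|^2+|w+\nu e_1|^2\big)\ge\frac{\kappa\delta\nu^2}8 .\qquad∎$$
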